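# Unbiased Interpretive Efficiency: The Number of Tasks Needed for Truthful Peer Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Peer prediction pays agents for unverifiable reports by comparing them with the reports of others. For signals with $C$ values, Kong's determinant mechanism makes truthful reporting optimal under every prior using $2C$ tasks. We prove that $2C$ tasks are necessary, for every $C$ and any number of agents. The proof treats the expected payment as a Blackwell-monotone score of a channel, and shows that every such score with an unbiased estimator lies in the square of the ideal of maximal minors. It follows that the determinant mutual information is unique up to $2C+1$ tasks, and that no finite number of tasks can reward a rank-deficient signal. We also find the largest incentive that bounded payments can provide. Finally, we show that when a noisy latent state has fewer than $C$ values, a constant incentive with truthfulness up to $\varepsilon$ takes $\Theta(1/(\varepsilon\log(1/\varepsilon)))$ tasks.

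## 1 Introduction

We study how many samples are needed to score a channel so that post-processing can never raise the expected score. A related notion is the *Interpretive Efficiency* of Katende [1], which compares the score of a representation with a null floor and a reference value. Its axioms require Blackwell monotonicity at every sample size $N$, and its local form is the fraction of Fisher information that survives the channel. We use monotonicity at a fixed $N$ to settle a problem in mechanism design that is not considered in [1].

In multi-task peer prediction [2, 3, 4], agents observe correlated signals on independent tasks and are paid as a function of all the reports. An agent who misreports applies a channel to her signal. Kong [5] showed that the *determinant mutual information* (DMI), the squared determinant of the joint law of two reports, obeys data processing and has an unbiased estimator from $2C$ tasks. This gave the first dominantly truthful mechanism with finitely many tasks and no knowledge of the prior. Kong later constructed further polynomial measures [6].

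Less is known about lower bounds. Zheng, Yu and Chen [7] give necessary conditions for elicitability. The closest work is by Aznag et al. [8], who show that three samples never suffice and that, for binary reports, DMI is unique with four or five samples but not with six. To our knowledge, the optimality of $2C$ has remained open for every $C\ge3$, with four as the best lower bound. For truthfulness up to $\varepsilon$, the learning-based mechanisms of [3, 9] use on the order of $\varepsilon^{-2}$ tasks, and we know of no earlier lower bound for general mechanisms that grows with $1/\varepsilon$.

Our proof uses the equality case of data processing, also illustrated in [1, Example 2]: attaching independent noise to a representation leaves its efficiency unchanged. If a channel has an unused output symbol, that symbol can hold such noise. A local expansion around these lossless splittings then forces the score down to its floor. Derivative conditions for Blackwell monotonicity also appear in the study of information costs [10].

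There are three main results. First, we determine the algebraic form of all monotone $N$-sample scores, which gives the lower bound $2C$ and the uniqueness of DMI. Second, we find the exact maximum of a bounded monotone score and a mechanism that attains it. Third, we prove matching bounds for approximate monotonicity. The upper bound in the third result adapts the polynomial approximation method of entropy estimation [11, 12]. The lower bound applies to every score, whether or not it estimates a prescribed functional.

### 1.1 Setup and Axioms

Fix $C,K\ge2$. A channel $\varphi$ produces a representation $Z\in[C]$, and $Y\in[K]$ is the task label. Their joint law is a matrix $U$ in the set $\mathcal P$ of nonnegative $C\times K$ matrices with total mass one. We write $u_z$ for its rows, $p$ for the law of $Z$, and $\nu=\sum_z u_z$ for the law of $Y$. Inequalities between vectors are entrywise.

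**Admissible maps.** A *post-map* is a column-stochastic $C\times C$ matrix $T$, and $TU$ is called a *garbling* of $U$. Examples are merging two rows and moving a fraction of one row into another. The *null law* $U^\varnothing$ has first row $\nu$ and all other rows zero.

**Definition 1 (Scores and gain).** An *$N$-sample score* is a function
$$
\mathcal S(U)=\mathbb E_U\, s\big((Z_1,Y_1),\dots,(Z_N,Y_N)\big),
$$
where the pairs are i.i.d. with law $U$ and $s$ is real-valued. It is *bounded* if $|s|\le1$. Its *gain* is
$$
G(U)=\mathcal S(U)-\mathcal S(U^\varnothing).
$$

The $N$-sample scores are exactly the restrictions to $\mathcal P$ of homogeneous polynomials of degree $N$. The polynomial is unique, and we identify it with the score. For a reference law with the same $\nu$ and positive gain, the difference normalization of [1] is $E(\varphi;N)=G(U)/G(U_{\rm ref})$.

**Definition 2 (Monotonicity).** A score is *$\varepsilon$-monotone* if $\mathcal S(TU)\le\mathcal S(U)+\varepsilon$ for all $U\in\mathcal P$ and all post-maps $T$. It is *monotone* if this holds with $\varepsilon=0$.

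## 2 Theoretical Framework and Mathematical Foundations

We first derive a local inequality from monotonicity. We then apply it to exact scores, bounded scores and approximate scores, in that order. This section gives the statements with short sketches. Complete proofs are in the appendices.

### 2.1 Basic Properties of the Gain

**Proposition 1 (Floor and invariance).** *If $\mathcal S$ is a monotone $N$-sample score, then so is $G$. Moreover, $G$ is nonnegative on $\mathcal P$, invariant under row permutations, and zero when $Z$ and $Y$ are independent.*

Suppose that three of the rows of $W\in\mathcal P$ are $(u,u',0)$. We vary these three and omit the others from the notation. For $x\ge0$ such that $R_x:=u+(1-x)u'\ge0$, put
$$
W_x=(R_x,\;xu',\;0),\qquad \gamma(x)=\mathcal S(W_x).
$$
Thus $W_1=W$, and $W_0$ merges $u$ with $u'$. If $x\le x'$, then $W_x$ is a garbling of $W_{x'}$. We open the unused symbol by setting
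$$
V_x(\lambda,\mu)=(R_x-v,\;xu',\;v),\qquad v=\lambda R_x+\mu u',
$$
and we write $\Phi_x(\lambda,\mu)=\mathcal S(V_x(\lambda,\mu))-\gamma(x)$.

**Lemma 1 (Splitting inequality).** *Let $\mathcal S$ be $\varepsilon$-monotone. If $R_x\ge\theta u'$ and $0<h\le\theta$, then*
$$
\gamma(x+h)-\gamma(x)\le4\varepsilon+\Phi_x(0,h)+\Phi_x\Big(\frac h\theta,-h\Big)-2\Phi_x\Big(\frac h{2\theta},0\Big).\tag{2.1}
$$

*Sketch.* The first two perturbed laws can be merged to $W_{x+h}$ and $W_x$. The third is a lossless splitting of $W_x$.

**Proposition 2 (An unused symbol forces zero gain).** *If $\mathcal S$ is a monotone $N$-sample score and $U$ has a zero row, then $G(U)=0$.*

*Sketch.* The third point in (2.1) is the midpoint of the first two, so the right side is $O(h^2)$. Hence merging two rows does not lower the score.

### 2.2 Relationships to Information Measures

For a set $\alpha$ of $C$ columns, let $d_\alpha(U)$ be the corresponding maximal minor. By the Cauchy–Binet formula, $\det(UU^\top)=\sum_\alpha d_\alpha(U)^2$. A polynomial is *row-symmetric* if it is invariant under row permutations.

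**Theorem 1 (Structure of monotone scores).** *Let $\mathcal S$ be a monotone $N$-sample score.*

*(a) The gain $G$ and its gradient vanish at every matrix of rank less than $C$. Every monomial of $G$ has degree at least two in every row. In particular, $G\equiv0$ if $N<2C$ or $K<C$.*

*(b) If $N\ge2C$ and $K\ge C$, there are row-symmetric homogeneous polynomials $h_{\alpha\alpha'}$ of degree $N-2C$ such that*
$$
G=\sum_{\alpha,\alpha'}h_{\alpha\alpha'}\,d_\alpha d_{\alpha'}.\tag{2.2}
$$

*Conversely, every polynomial of the form (2.2) becomes a monotone $N$-sample score after adding a sufficiently large multiple of $\det(UU^\top)$.*

*Sketch.* Proposition 2 gives $G(AB)=0$ for positive factors of inner dimension $C-1$. These points are interior minima, so the gradient vanishes too. Both identities are polynomial in $(A,B)$ and extend to all factors.

**Corollary 1 (Uniqueness of DMI).** *Let $K=C$ and let $\mathcal S$ be a monotone $N$-sample score. If $N=2C$, then $G=c\det(U)^2$ with $c\ge0$. If $N=2C+1$, then*
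$$
G(U)=\Big(\sum_y c_y\nu_y\Big)\det(U)^2,\qquad c_y\ge0,
$$
*which is a multiple of DMI when $G$ is also invariant under relabeling $Y$. For $N=2C+2$ there is a gain, monotone in both $Z$ and $Y$, that is not a multiple of DMI.*

**Remark 1 (Fisher-geometric form).** Let $K=C$ and let both marginals be positive. If the law of $Y$ is tilted in a direction $f$, the local efficiency of [1] is
$$
\operatorname{Var}\big(\mathbb E[f(Y)\mid Z]\big)\big/\operatorname{Var}f(Y).
$$
Let $\kappa_1,\dots,\kappa_{C-1}$ be the eigenvalues of this quotient on centered functions. The matrix $(U_{zy}/\sqrt{p_z\nu_y})$ represents conditional expectation in orthonormal bases, so its squared singular values are $1,\kappa_1,\dots,\kappa_{C-1}$. Hence
$$
\det(U)^2=\prod_zp_z\,\prod_y\nu_y\,\prod_i\kappa_i .
$$
By Theorem 1, every monotone gain contains the product of these Fisher efficiencies as a factor. Losing one direction makes the whole gain zero.

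### 2.3 Asymptotics in $N$

Let $w_N(p)$ be the probability that every symbol occurs at least twice in $N$ draws from $p$. Let $P$ be the matrix with rows $u_z/p_z$, with an arbitrary probability vector in any row where $p_z=0$.

We define a statistic $s^*$. If some symbol occurs fewer than twice, set $s^*=0$. Otherwise let $y_z$ and $y'_z$ be the labels at the first and second occurrences of $z$, and set
$$
s^*=\det\big(\mathbf 1\{y_z=y'_{z'}\}\big)_{z,z'\in[C]}\in\{-1,0,1\}.
$$

**Theorem 2 (Largest bounded gain).** *Let $K\ge C$ and $N\ge2C$.*

*(a) Every bounded monotone $N$-sample score that vanishes on independent laws satisfies $\mathcal S(U)\le w_N(p)$.*

*(b) The score of $s^*$ is $\mathcal S^*(U)=w_N(p)\det(PP^\top)$. It is monotone, vanishes on independent laws, and equals $w_N(p)$ when $Y=Z$. If $U$ has rank $C$ and $T$ is not a permutation, then $\mathcal S^*(TU)<\mathcal S^*(U)$. For $K=C$, it is also monotone in $Y$.*

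*Sketch.* By Theorem 1(a), the symmetrized statistic vanishes unless every symbol occurs twice. For (b), couple the original and garbled samples and bound a determinant by a permanent.

The probability $w_N(p)$ is largest for uniform $p$ [13]. For uniform $p$ and $N=\lfloor C(\log C+\log\log C+t)\rfloor$, it tends to $\exp(-e^{-t})$ as $C\to\infty$ [14]. A nonzero gain therefore first appears at $2C$ samples, while a gain of constant size first appears at $C\log C+C\log\log C+O(C)$ samples.

### 2.4 Estimation and Finite-Sample Guarantees

We now allow a violation $\varepsilon$ and ask how much gain it buys at laws where exact scores have none.

**Theorem 3 (Approximate monotonicity).** *Suppose that under $U$, the variables $Z$ and $Y$ are conditionally independent given a variable $H$ with fewer than $C$ values. Suppose also that every entry of the joint law of $(H,Y)$ is at least $\beta>0$. Then every bounded $\varepsilon$-monotone $N$-sample score with $N\ge2$ satisfies*
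$$
G(U)\le\frac{c_0\,C}{\beta^2}\Big(\varepsilon N\log N+\frac1N\Big),
$$
*where $c_0$ is an absolute constant.*

*Sketch.* Monotonicity bounds $\Phi_x$ by nearby increments of $\gamma$. Markov's inequality then shows that, at a step size of order $1/(N\log N)$, the second difference in (2.1) is at most half the largest such increment, up to small errors. Iteration makes every increment $O(\varepsilon+N^{-3})$.

Write $\mathrm{MI}(U)$ for the Shannon mutual information in nats.

**Proposition 3 (Matching estimator).** *For $N\ge6$ and $m=\lfloor\log_6N\rfloor$, there is a bounded $N$-sample score such that*
$$
\Big|\mathcal S(U)-\frac{\mathrm{MI}(U)}{4CK}\Big|\le\frac2{Nm}\qquad\text{for all }U\in\mathcal P.
$$
*Garbling $Z$, $Y$ or both raises this score by at most $4/(Nm)$.*

**Corollary 2 (Sample complexity).** *Fix $U$ as in Theorem 3 and fix $0<g<\mathrm{MI}(U)/(4CK)$. As $\varepsilon\to0$, the least $N$ for which some bounded $\varepsilon$-monotone $N$-sample score has $G(U)\ge g$ is*
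$$
\Theta\Big(\frac1{\varepsilon\log(1/\varepsilon)}\Big),
$$
*with constants depending on $U$ and $g$.*

## 3 Minimal Synthetic Examples

**Example 1 (Five-point ratings of a binary state).** Items are good or bad, and reviewers observe ratings in $\{1,\dots,5\}$ that are independent given the quality. Let $Z$ be one rating and let $Y$ list all the others. Then $U$ has rank at most two. Every monotone score has zero gain, whatever the numbers of items and reviewers.

**Example 2 (Symmetric noise).** Let $Y$ be uniform on $[C]$. Let $Z=Y$ with probability $\rho$, and otherwise let $Z$ be uniform. Every Fisher efficiency equals $\rho^2$. With the noiseless channel as reference, every monotone score with nonzero gain and $N\le2C+1$ gives $E(\varphi;N)=\rho^{2(C-1)}$.

**Example 3 (The original DMI payment).** Let $K=C$ and $N=2n$, with $C$ dividing $n$. The payment in [5] multiplies the determinants of the count matrices of the two halves of the sample. Each determinant has maximum modulus $(n/C)^C$ and mean $n(n-1)\cdots(n-C+1)\det U$. Since $|\det U|\le C^{-C}$, the payment scaled into $[-1,1]$ has gain at most
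$$
\prod_{j<C}(1-j/n)^2\le e^{-2C(C-1)/N}.
$$
It needs on the order of $C^2$ samples for a constant gain, whereas $s^*$ needs $(1+o(1))C\log C$.

## 4 Application to Peer Prediction

We use the model of [5]. Two or more agents observe signals in $[C]$ on $N$ tasks. The signal vectors are i.i.d. across tasks, with a prior unknown to the designer. A strategy is a post-map applied independently on every task, and payments depend only on the reported signals.

Call a mechanism *truthful* if, under every prior, reporting the true signal is a best response to truthful peers. This is weaker than dominant truthfulness, so lower bounds for it also apply to the stronger notion. Call a mechanism *nontrivial* if, under some prior, some agent strictly prefers truthful reporting to a constant report.

**Corollary 3.** *For every $C\ge2$ and every number of agents, the least number of tasks in a nontrivial truthful mechanism is exactly $2C$. Moreover, suppose that the joint law of an agent's signal and her peers' signals has rank less than $C$. Then every truthful mechanism with finitely many tasks leaves her indifferent among all strategies when her peers are truthful.*

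*Proof.* Let $Z$ be the agent's signal and $Y$ the vector of her peers' signals. Her expected payment under strategy $T$ is $\mathcal S(TU)$ for an $N$-sample score $\mathcal S$. Truthfulness says that $\mathcal S$ is monotone, and nontriviality says that $G\not\equiv0$ for some agent. Theorem 1(a) gives $N\ge2C$, and the mechanism of [5] attains this number. If $U$ has rank less than $C$, then $0\le G(TU)\le G(U)=0$ for every $T$. ∎

By continuity, it is enough to assume truthfulness on a dense set of priors. Restricting to full-rank priors therefore saves no tasks.

Paying each agent $s^*$ against one peer is dominantly truthful and attains the bound of Theorem 2. Corollary 2 gives the number of tasks needed for a constant incentive with bounded payments, when a deviation may gain $\varepsilon$ in expectation.

## 5 Discussion

The full-rank assumption in the DMI mechanism is shared by every exactly truthful mechanism with a fixed number of tasks. Shannon information escapes Proposition 2 because it is not differentiable at a law with an unused symbol. A polynomial score can only approximate this singularity, and Theorem 3 shows that the resulting loss of monotonicity cannot be avoided by choosing a different functional.

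The results concern fixed sample sizes and mechanisms that ask only for signals. They do not cover data-dependent stopping or reports of beliefs. Corollary 2 is sharp in $\varepsilon$, but we have not determined the best dependence on $C$, $K$ and $\beta$.

## 6 Conclusion

Blackwell monotonicity at a finite sample size forces a determinantal form on the gain of any score. This proves that $2C$ tasks are optimal for truthful peer prediction and identifies DMI as the only measure at that size. The same splitting argument gives the optimal bounded incentive and the optimal order of approximate truthfulness.

## A Proofs of Section 2.1

**Proof of Proposition 1.** The map $U\mapsto U^\varnothing$ is linear and $(TU)^\varnothing=U^\varnothing$. Hence $G$ is a monotone $N$-sample score. It is nonnegative because $U^\varnothing$ is a garbling of $U$. Row permutations have stochastic inverses, so they preserve $G$. An independent law is a garbling of its null law, so its gain is zero. ∎

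**Proof of Lemma 1.** The matrix $V_x(0,h)=(R_{x+h},xu',hu')$ is nonnegative because $h\le\theta$. Merging its last two rows gives $W_{x+h}$, so
$$
\Phi_x(0,h)\ge\gamma(x+h)-\gamma(x)-\varepsilon.
$$
At $(h/\theta,-h)$ we have $v=(h/\theta)(R_x-\theta u')$, so $0\le v\le R_x$. Merging the first and third rows gives $W_x$, so $\Phi_x(h/\theta,-h)\ge-\varepsilon$.

Finally, $V_x(h/(2\theta),0)$ is obtained from $W_x$ by moving a fraction of the first row into the third. Hence $\Phi_x(h/(2\theta),0)\le\varepsilon$. The three inequalities give (2.1). ∎

**Proof of Proposition 2.** If $U$ has only one nonzero row, it is an independent law and Proposition 1 applies. Otherwise choose two nonzero rows $u,u'$ and a zero row.

For $0\le x<1$, apply Lemma 1 with $\varepsilon=0$ and $\theta=1-x$. The constant and linear terms of the polynomial $\Phi_x$ cancel in (2.1), so $\gamma(x+h)-\gamma(x)\le O(h^2)$. Thus $\gamma'\le0$ on $[0,1)$ and $\gamma(1)\le\gamma(0)$. Monotonicity gives the reverse inequality.

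Merging $u$ and $u'$ therefore preserves the gain. Repeat until one nonzero row remains. ∎

## B Proofs of Section 2.2

We use the following algebraic fact for $K\ge C$.

> A complex polynomial that vanishes, together with its first derivatives, on all complex $C\times K$ matrices of rank less than $C$ belongs to the square of the ideal generated by the maximal minors.

Indeed, this ideal is prime and its symbolic powers equal its ordinary powers [15]. By the Zariski–Nagata theorem [16, §3.9], its symbolic square consists of the polynomials that vanish to second order on its zero set. The fact is needed only for part (b).

**Proof of Theorem 1.** *Part (a).* Let $A$ and $B$ be entrywise positive matrices of sizes $C\times(C-1)$ and $(C-1)\times K$. Rescale the columns of $A$ to sum to one, and rescale the rows of $B$ so that $AB$ is unchanged. After normalizing the total mass, $AB$ is a garbling of $B$ with a zero row appended. Propositions 1 and 2 and homogeneity give $G(AB)=0$.

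The polynomial $G$ is nonnegative on the positive orthant, and $AB$ is an interior point of that orthant. Hence $(\nabla G)(AB)=0$.

Both identities are polynomial in $(A,B)$ and hold on a nonempty open real set. They therefore hold for all complex $A$ and $B$. Every matrix of rank less than $C$ has such a factorization. If $K<C$, this covers all matrices.

In particular, $G$ and $\nabla G$ vanish identically on the subspace $u_z=0$. So $G$ has no monomial of degree zero or one in $u_z$. This holds for each of the $C$ rows, and a nonzero $G$ must have degree at least $2C$.

*Part (b).* By (a) and the algebraic fact, (2.2) holds with complex polynomial coefficients. Take their real parts and their homogeneous components of degree $N-2C$. The gain and each product $d_\alpha d_{\alpha'}$ are row-symmetric. Averaging over row permutations therefore makes the coefficients row-symmetric.

*Converse.* Put $t=\det(T)^2$, which lies in $[0,1]$ by Hadamard's inequality. We claim that each row-symmetric polynomial $h$ has a constant $L$ such that
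$$
|h(U)-t\,h(TU)|\le L(1-t)\qquad\text{for all }U\in\mathcal P\text{ and all }T.\tag{B.1}
$$
For $t\le3/4$, this follows from boundedness of $h$ on $\mathcal P$.

Let $t>3/4$. The squared Euclidean norm of a probability vector is at most its largest entry. By Hadamard's inequality, each column of $T$ therefore has an entry at least $t$. These entries lie in distinct rows. Otherwise two columns would differ by less than $1/2$ in norm, and subtracting one from the other would give $|\det T|<1/2$.

Hence some permutation matrix $\Pi$ satisfies $\|TU-\Pi U\|_1\le2(1-t)$, where the norm is entrywise. Since $h(\Pi U)=h(U)$ and $h$ is bounded and Lipschitz on $\mathcal P$, (B.1) follows.

Now let $F$ be the right side of (2.2) plus $c\sum_\alpha d_\alpha^2$. The added term is a $2C$-sample score, and hence an $N$-sample score. Since $d_\alpha(TU)=\det(T)\,d_\alpha(U)$, a common constant $L$ in (B.1) gives
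$$
F(U)-F(TU)\ge(1-t)\Big(c-L\binom KC\Big)\sum_\alpha d_\alpha(U)^2 .
$$
This is nonnegative for large $c$. ∎

**Proof of Corollary 1.** For $K=C$, Theorem 1 gives $G=h\det(U)^2$. Nonsingular laws are dense, so $h\ge0$ on $\mathcal P$. If $N=2C$, then $h$ is constant. If $N=2C+1$, then $h$ is a row-symmetric linear form, so $h=\sum_yc_y\nu_y$ with $c_y\ge0$. Invariance under relabeling $Y$ makes the $c_y$ equal.

For $N=2C+2$, use the score of Theorem 2(b). A sample containing every symbol twice has either one count equal to four or two counts equal to three. Summing the multinomial probabilities gives
$$
\mathcal S^*(U)=\frac{N!}{36\cdot2^C}\Big(2+\sum_zp_z^2\Big)\det(U)^2,
$$
which is not a multiple of DMI. ∎

## C Proofs of Section 2.3

**Proof of Theorem 2.** *Part (a).* Here $\mathcal S=G$. Average $s$ over permutations of the $N$ samples. The result $\bar s$ depends only on the counts $(n_{zy})$ and satisfies $|\bar s|\le1$.

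The coefficient of $\prod U_{zy}^{n_{zy}}$ in $G$ is $\bar s((n_{zy}))$ times a positive multinomial coefficient. By Theorem 1(a), $\bar s=0$ unless every symbol occurs at least twice. Hence $\mathcal S(U)\le w_N(p)$.

*Part (b).* If either list of labels has a repetition, the matrix defining $s^*$ has two equal rows or columns. Otherwise it has at most one nonzero entry in each row and column. Thus $s^*\in\{-1,0,1\}$.

Condition on a sequence $Z_1,\dots,Z_N$ containing every symbol twice. Let $M$ and $M'$ be the $C\times K$ matrices whose rows are the indicator vectors of $y_z$ and $y'_z$. All $2C$ rows are independent, and both matrices have mean $P$. By Cauchy–Binet and multilinearity, the conditional mean of $s^*=\det(MM'^\top)$ is
$$
\sum_\alpha\mathbb E\,d_\alpha(M)\;\mathbb E\,d_\alpha(M')=\det(PP^\top).
$$
This proves the formula for $\mathcal S^*$ and gives its values on independent laws and when $Y=Z$.

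For monotonicity, obtain $Z'$ by applying $T$ to $Z$, and let $p'$ be its law. If $p'$ has a zero entry, then $\mathcal S^*(TU)=0$. Otherwise set $B_{z'z}=\Pr(Z=z\mid Z'=z')$. The conditional matrix of $Y$ given $Z'$ is $BP$, so
$$
\mathcal S^*(TU)=w_N(p')\det(B)^2\det(PP^\top).
$$

Condition on a $Z'$-sample containing every symbol twice. The probability that the first occurrences of the $C$ symbols come from $C$ distinct values of $Z$ is the permanent $\operatorname{per}B$. The same holds, independently, for the second occurrences. If both events occur, the $Z$-sample contains every symbol twice. Therefore
$$
w_N(p)\ge w_N(p')(\operatorname{per}B)^2\ge w_N(p')\det(B)^2,\tag{C.1}
$$
which proves monotonicity.

Suppose that $U$ has rank $C$, so that $\mathcal S^*(U)>0$. If $T$ is not a permutation, some row $z'$ of $T$ has no entry equal to one. With positive probability, the $Z$-sample contains every symbol twice while the $Z'$-sample omits $z'$. So either $\mathcal S^*(TU)=0$ or the first inequality in (C.1) is strict.

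Finally, for $K=C$, garbling $Y$ leaves $p$ unchanged and multiplies $\det P$ by a number of modulus at most one. ∎

## D Proofs of Section 2.4

**Notation.** Let $\mathrm{Ch}_m$ be the Chebyshev polynomial of degree $m$. We use two classical inequalities for a real polynomial $q$ of degree at most $n$ [17].

- Markov's inequality: $\max_{[0,D]}|q'|\le(2n^2/D)\max_{[0,D]}|q|$.
- Chebyshev's growth bound: $|q(y)|\le(2|y|)^n\max_{[-1,1]}|q|$ for real $|y|\ge1$.

Define
$$
\Lambda_m(y)=\frac{1-\mathrm{Ch}_m(1-2y)}{2m^2y}=\sum_{k=0}^{m-1}\ell_ky^k.
$$
The identity $\Lambda_m(\sin^2\omega)=\sin^2(m\omega)/(m^2\sin^2\omega)$ and the growth bound give $\Lambda_m(0)=1$ and
$$
0\le\Lambda_m(y)\le\min\Big\{1,\frac1{m^2y}\Big\}\quad(0<y\le1),\qquad
y|\Lambda_m(y)|\le\frac{(4y)^m}{m^2}\quad(y\ge1).\tag{D.1}
$$
The roots of $\mathrm{Ch}_m(1-2y)$ are positive, so its coefficients alternate in sign. Hence $\sum_k|\ell_k|\le\mathrm{Ch}_m(3)\le6^m$.

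### D.1 An auxiliary lemma

**Lemma 2 (Local linearity).** *Let $m\ge1$, $D=m/(12N)$ and $\delta=D/m^2$, and write $\rho=|\lambda|+|\mu|$. Let $\Phi=\sum_{k\ge1}\Phi^{(k)}$ be a real polynomial in $(\lambda,\mu)$ whose homogeneous parts satisfy $|\Phi^{(k)}|\le(2N\rho)^k/k!$. Suppose that*
$$
|\Phi(\lambda,\mu)|\le a(1+\rho/\delta)\qquad\text{for }\lambda,\mu\ge0,\ \rho\le D.
$$
*Then for $0<\eta\le1/32$ and all real $(\lambda,\mu)$ with $\rho\le\eta\delta$,*
$$
|\Phi-\Phi^{(1)}|\le2^{12}\eta^2(a+2^{-m})+2^{-m}.
$$

*Proof.* For $\rho\le D$ and $k>m$ we have $|\Phi^{(k)}|\le(em/(6k))^k\le2^{-k}$. The terms of degree above $m$ thus contribute at most $2^{-m}$.

Put $b=a+2^{-m}$. Fix $\omega\in[0,1]^2$ with $\omega_1+\omega_2=1$, and define
$$
q(t)=\sum_{k\le m}\Phi^{(k)}(\omega)t^k,\qquad J(t)=\Lambda_m(t/D).
$$
On $[0,D]$ we have $|q(t)|\le b(1+t/\delta)$ and $0\le J(t)\le\min\{1,\delta/t\}$. Hence $|qJ|\le2b$ there.

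The degrees of $qJ$ and $J$ are at most $2m$ and $m$. Iterating Markov's inequality and summing the Taylor series at zero gives, for complex $t$,
$$
|q(t)J(t)|\le2b\,e^{8|t|/\delta},\qquad|J(t)-1|\le e^{2|t|/\delta}-1.
$$
On the circle $|t|=\delta/8$, it follows that $|q|\le2eb/(2-e^{1/4})\le8b$. Cauchy's estimate gives $|\Phi^{(k)}(\omega)|\le8b(8/\delta)^k$ for $k\le m$.

Apply the growth bound to $y\mapsto\Phi^{(k)}\big(\frac{1+y}2,\frac{1-y}2\big)$. By homogeneity, and by continuity where $\lambda+\mu=0$,
$$
|\Phi^{(k)}(\lambda,\mu)|\le8b\,(8/\delta)^k\max\{|\lambda+\mu|,2|\lambda-\mu|\}^k\le8b\,(16\rho/\delta)^k
$$
for all real $\lambda,\mu$. If $\rho\le\eta\delta$, the sum over $2\le k\le m$ is at most $16b(16\eta)^2=2^{12}\eta^2b$. ∎

### D.2 Proof of Theorem 3

Put $\theta=\beta/2$ and $m=\lceil3\log_2N\rceil$. If $m^2>4\theta N$, then $\theta^{-2}/N>16N/m^4$, which is bounded below by an absolute positive constant. The theorem then follows from $G\le2$. We may therefore assume $m^2\le4\theta N$.

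*Step 1: parameters for one merge.* Consider three rows $(u,u',0)$ with $u\ge2\theta u'$. The law $W_x$ is defined for $0\le x\le1+2\theta$, and $R_x\ge\theta u'$ for $x\le1+\theta$. Take $D,\delta$ as in Lemma 2 and set
$$
\eta=2^{-17}\theta,\qquad h=\theta\eta\delta/2,\qquad x_i=ih.
$$
Then $3mD\le\theta$ and $h\le\delta\le D$. For $0\le k\le m$, define
$$
M_k=\max\Big(\{0\}\cup\{\gamma(x_{i+1})-\gamma(x_i):0\le x_i\le1+3kD\}\Big).
$$
All arguments of $\gamma$ here are at most $1+2\theta$. Since the score is bounded, $M_m\le2$.

*Step 2: the hypotheses of Lemma 2.* Fix $k<m$ and a grid point $x=x_i\le1+3kD$. The perturbation $V_x(\lambda,\mu)-W_x$ is linear in $(\lambda,\mu)$ and has entrywise $\ell^1$ norm at most $2\rho$. Expanding the $N$-fold product law and using $|s|\le1$ gives
$$
|\Phi_x^{(j)}|\le\binom Nj(2\rho)^j\le\frac{(2N\rho)^j}{j!}.
$$

Let $\lambda,\mu\ge0$ with $\lambda+\mu\le D$, and put $\tau=\mu/(1-\lambda)\le2\mu$. Then
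$$
V_x(\lambda,\mu)=\big((1-\lambda)R_{x+\tau},\;xu',\;\lambda R_{x+\tau}+\tau u'\big).
$$
This is a garbling of $W_{x+\tau}$, and hence of $W_{x_{i+n}}$ with $n=\lceil2\mu/h\rceil$. Since $nh\le3D$, we obtain $\Phi_x(\lambda,\mu)\le\varepsilon+nM_{k+1}$. Merging the first and third rows gives $\Phi_x(\lambda,\mu)\ge-\varepsilon$.

Because $n\le(2\delta/h)(1+\mu/\delta)$, Lemma 2 applies with
$$
a=\varepsilon+\frac{2\delta}hM_{k+1}=\varepsilon+\frac{4M_{k+1}}{\theta\eta}.
$$

*Step 3: contraction.* The three points in (2.1) have $\rho\le2h/\theta=\eta\delta$, and the linear part of $\Phi_x$ cancels in that inequality. Lemmas 1 and 2 give
$$
\gamma(x_{i+1})-\gamma(x_i)\le4\varepsilon+2^{14}\eta^2(a+2^{-m})+4\cdot2^{-m}\le5(\varepsilon+2^{-m})+\tfrac12M_{k+1}.
$$
Thus $M_k\le5(\varepsilon+2^{-m})+M_{k+1}/2$ for every $k<m$. Iterating yields
$$
M_0\le10\varepsilon+12\cdot2^{-m}.
$$

Let $n=\lceil1/h\rceil$, so that $n=O(Nm/\theta^2)$. Since $W_1$ is a garbling of $W_{x_n}$ and $2^{-m}\le N^{-3}$,
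$$
\gamma(1)-\gamma(0)\le\varepsilon+nM_0\le\frac{c_1}{\theta^2}\Big(\varepsilon N\log N+\frac1N\Big)\tag{D.2}
$$
for an absolute constant $c_1$.

*Step 4: all merges.* Let $W$ be the law of $(H,Y)$, padded with zero rows to have $C$ rows. By conditional independence, $U$ is a garbling of $W$. Hence $\mathcal S(U)\le\mathcal S(W)+\varepsilon$.

Merge the nonzero rows of $W$ into the first row, one at a time. A zero row is available at every step. The accumulated first row has all entries at least $\beta$, so it is at least $2\theta$ times any other row. Each of the fewer than $C$ merges therefore satisfies (D.2). The final law is $U^\varnothing$, and summing proves the theorem. ∎

### D.3 Proofs of Proposition 3 and Corollary 2

**Proof of Proposition 3.** Let $b_k(t)=\binom{N-1}kt^k(1-t)^{N-1-k}$, and define coefficients $r_k$ by
$$
r(t)=(1-t)^{N-1}\Lambda_m\Big(\frac{Nt}{4m(1-t)}\Big)=\sum_{k=0}^{N-1}r_kb_k(t).
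$$
Then $r_0=1$, and $r_k=0$ for $k\ge m$. For $1\le k<m$, the bound $\binom{N-1}k\ge((N-1)/k)^k\ge(N/(4m))^k$ gives $|r_k|\le|\ell_k|$. Hence $\sum_k|r_k|\le6^m\le N$.

Put $x=t/(1-t)$. By (D.1) and the inequality $(Nx/m)^m\le\binom Nmx^m\le(1+x)^N$,
$$
t|r(t)|\le\frac4{Nm}\cdot\frac{\max\{1,(Nx/m)^m\}}{(1+x)^N}\le\frac4{Nm}\qquad(0<t<1).\tag{D.3}
$$

Set $\psi(0)=0$ and
$$
\psi(n)=\frac nN\sum_{k=n}^{N-1}\frac{1-r_k}k\qquad(1\le n\le N).
$$
Since $n/k\le1$ in the sum, $|\psi(n)|\le2$.

For $k\ge1$ we have $\frac d{dt}\Pr(\mathrm{Bin}(N-1,t)\ge k)=kb_k(t)/t$. If $n\sim\mathrm{Bin}(N,q)$, it follows that
$$
\mathbb E\,\psi(n)=q\sum_{k=1}^{N-1}\frac{1-r_k}k\Pr\big(\mathrm{Bin}(N-1,q)<k\big)=q\int_q^1\frac{1-r(t)}t\,dt.
$$
By (D.3), this differs from $q\log(1/q)$ by at most $4/(Nm)$.

Let $n_{z\cdot}$, $n_{\cdot y}$ and $n_{zy}$ be the marginal and joint counts, and take
$$
s=\frac1{4CK}\Big(\sum_z\psi(n_{z\cdot})+\sum_y\psi(n_{\cdot y})-\sum_{z,y}\psi(n_{zy})\Big).
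$$
There are at most $2CK$ terms. Hence $|s|\le1$, and its mean is within $2/(Nm)$ of $\mathrm{MI}(U)/(4CK)$. The last assertion follows from the data-processing inequality for mutual information. ∎

**Proof of Corollary 2.** The score of Proposition 3 is $4/(Nm)$-monotone and has gain at least $\mathrm{MI}(U)/(4CK)-4/(Nm)$. This gives the upper bound.

For the lower bound, choose $N_0\ge2$ with $c_0C/(\beta^2N_0)\le g/2$. A bounded $N$-sample score is also a bounded $N'$-sample score for $N'=\max\{N,N_0\}$. If it is $\varepsilon$-monotone with $G(U)\ge g$, then Theorem 3 gives
$$
N'\log N'\ge\frac{g\beta^2}{2c_0C\,\varepsilon}.
$$
For small $\varepsilon$ this forces $N'>N_0$. Hence $N=N'$, and $N=\Omega\big(1/(\varepsilon\log(1/\varepsilon))\big)$. ∎
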